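\documentclass[a4paper,11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*), ref=(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof of a matching theorem]{A short proof of the Farr\'e Puiggal\'i--Bloch matching theorem for controlled Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Farr\'e Puiggal\'i and Bloch derived a matching condition from the Helmholtz conditions. It is a nonlinear ODE system, and it applies to mechanical systems with one degree of underactuation whose actuated variables are cyclic and have a constant inertia matrix. We give a short direct proof of their theorem, on any interval of the unactuated variable where the closed-loop equations can be solved for the accelerations. There the ODE system says that a certain vector is constant. One change of coordinates then decouples the closed loop and gives the controlled kinetic energy constant coefficients. When this kinetic energy is nondegenerate, the matching can be read off. The proof also yields all solutions of the ODE system in every dimension, and a formula for the controlled potential.

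\vspace{3mm}

\textbf{Keywords:} controlled Lagrangians, matching conditions, energy shaping, inverse problem

\vspace{3mm}

\textbf{2020 Mathematics Subject Classification:} 70Q05, 70H03, 49N45, 93D15
\end{abstract}

\section{Introduction}

One way to stabilize an equilibrium of an underactuated mechanical system is to choose a feedback whose closed loop is again Lagrangian, and to use the new energy as a Lyapunov function. This is the method of controlled Lagrangians \cite{BLM,BCLM}. Hypotheses that guarantee the existence of the new Lagrangian are called matching conditions.

Farr\'e Puiggal\'i and Bloch \cite[Theorem 3.1]{FB} found such a condition for systems with one degree of underactuation, using the inverse problem of the calculus of variations. Here we prove their theorem by completing a square and changing coordinates. We begin by fixing the setting, describing their result, and relating our argument to earlier work.

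\subsection{Controlled Lagrangians with one degree of underactuation}\label{setting}

Let $x$ be a coordinate on the shape space, ranging over an open interval $I$, and let $\theta=(\theta^2,\dots,\theta^n)$ be coordinates on an Abelian symmetry group. All functions are smooth, a prime denotes $d/dx$, and repeated indices are summed from $2$ to $n$. The given Lagrangian is $L=K-V(x)$, where
\[
K(x,\dot x,\dot\theta)=\tfrac12 g_{11}\dot x^2+g_{1a}\dot x\dot\theta^a+\tfrac12 g_{ab}\dot\theta^a\dot\theta^b
\]
is positive definite and its coefficients depend only on $x$. Only $\theta$ is actuated:
\begin{equation}\label{EL}
\frac{d}{dt}\frac{\partial L}{\partial\dot x}-\frac{\partial L}{\partial x}=0\,,\qquad
\frac{d}{dt}\frac{\partial L}{\partial\dot\theta^a}=u_a\,.
\end{equation}
Following \cite{BLM}, functions $\tau^a(x)$ and a symmetric matrix $(\sigma_{ab})$ determine a controlled kinetic energy and a control,
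\begin{align}
K_{\tau,\sigma}&=K(x,\dot x,\dot\theta+\tau\dot x)+\tfrac12\sigma_{ab}\tau^a\tau^b\dot x^2\,,\label{K}\\
u_a&=-\frac{d}{dt}\big(g_{ab}\tau^b\dot x\big)\,.\label{control}
\end{align}
We call \eqref{EL} with the control \eqref{control} the \emph{closed loop}. Two systems of equations are \emph{equivalent} if they have the same solutions. Consider the following simplified matching conditions:

\smallskip
\textit{Assumption SM1}: $\sigma_{ab}=\sigma g_{ab}$ with $\sigma$ constant,

\textit{Assumption SM2}: the matrix $(g_{ab})$ is constant,

\textit{Assumption SM3}: $\tau^a=-\sigma^{-1}g^{ab}g_{1b}$,
\smallskip

\noindent where $(g^{ab})$ is the inverse of $(g_{ab})$. When all three hold, the closed loop is matched by the Lagrangian $K_{\tau,\sigma}-V$, see \cite{BLM}.

The matrix of coefficients of the accelerations in the closed loop has determinant $A\det(g_{ab})$, where
\[
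A=g_{11}-g_{1a}g^{ab}g_{1b}-g_{1a}\tau^a\,.
\]
This matrix is assumed to be regular in \cite[Section 2]{FB}, where $A$ is called $A_{11}$. We keep this standing assumption: \emph{$A$ has no zeros on $I$}.

\subsection{The matching condition obtained from the Helmholtz conditions}

In \cite{FB} the potential is also allowed to change, so that a controlled Lagrangian has the form $\tilde L_{\tau,\sigma}=K_{\tau,\sigma}-\tilde V$. The main theorem there states that, under SM1 and SM2, the closed loop is equivalent to the Euler--Lagrange equations of such a Lagrangian whenever
\begin{equation}\label{ODE}
\begin{split}
&2\tau^a g_{1e}g^{ec}g_{1c}'+2\tau^a g_{1e}(\tau^e)'-\tau^a g_{11}'\\
&\qquad+2g_{11}(\tau^a)'-2g_{1c}g^{dc}g_{d1}(\tau^a)'-2g_{1c}\tau^c(\tau^a)'=0
\end{split}
\end{equation}
for $a=2,\dots,n$. For $n=2$ it also gives the solution
\begin{equation}\label{tau2}
\tau=k\sqrt{g_{11}g_{22}-g_{12}^2}\,,\qquad k\in\mathbb R\,.
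\end{equation}
The proof in \cite{FB} inverts the acceleration matrix and checks three families of implicit Helmholtz conditions block by block, drawing on an appendix of index computations. The Lagrangian then exists because those conditions are sufficient.

\subsection{The relationship between our proof and earlier work}

We solve \eqref{ODE} first and then write the Lagrangian down. No Helmholtz conditions or general matching equations are needed. The only general fact we use is that Euler--Lagrange equations are invariant under a change of coordinates.

The tools are familiar. Completing the square in $K$ is the horizontal--vertical splitting of \cite{BLM}, and shifting $\theta$ by a function of $x$ is a device used in \cite{BCLM}. Coordinates in which a flat kinetic energy has constant coefficients are standard in robot control \cite{BS}, and changes of coordinates are used to simplify matching equations in \cite{VOBAA}. For $n=2$, Farr\'e Puiggal\'i and Mestdag \cite[Proposition 4.2]{FM} obtain a kinetic energy of the same diagonal form as ours, by way of Douglas' classification. Explicit solutions of the general matching equations for one degree of underactuation are given in \cite{AOAM,GSZ}. The observation we add is that \eqref{ODE} says exactly that $\tau$ has constant components when $x$ is replaced by arc length on the shape space.

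Section \ref{main} contains the proof. It also shows that, among the controls \eqref{control}, condition \eqref{ODE} singles out those that do not depend on velocities. Section \ref{examples} revisits the two examples of \cite{FB}.

\section{Arbitrary dimension under SM1 and SM2 with one degree of underactuation}\label{main}

By SM2, $\ip{v}{w}=g_{ab}v^aw^b$ is a constant inner product on $\mathbb R^{n-1}$. Write $|\cdot|$ for its norm, and set
\[
\zeta^a=g^{ab}g_{1b}\,,\qquad \mu=\sqrt{g_{11}-|\zeta|^2}\,.
\]
Then
\begin{equation}\label{square}
K=\tfrac12\mu^2\dot x^2+\tfrac12|\dot\theta+\zeta\dot x|^2\,,\qquad A=\mu^2-\ip{\zeta}{\tau}\,,
\end{equation}
and $\mu>0$ because $K$ is positive definite.

\begin{thm}\label{thm}
In the setting of Section \ref{setting}, assume SM1 and SM2, and that $A$ has no zeros on $I$.
\begin{enumerate}
\item\label{one} The function $\tau$ satisfies \eqref{ODE} if and only if $\tau=\mu\kappa$ for a constant vector $\kappa\in\mathbb R^{n-1}$. For $n=2$ this is \eqref{tau2}.
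\item\label{two} Let $\tau=\mu\kappa$ with $\kappa$ constant, and let $\sigma$ be any constant such that $c:=1+\sigma|\kappa|^2\neq0$, for instance any $\sigma>0$. Then the Lagrangian
\[
\tilde L_{\tau,\sigma}=K_{\tau,\sigma}-\tilde V(x)\,,\qquad \tilde V=c\int\frac{\mu^2V'}{A}\,dx\,,
\]
is regular, and its Euler--Lagrange equations are equivalent to the closed loop.
\end{enumerate}
\end{thm}

\begin{proof}
\ref{one} Since $2\mu\mu'=g_{11}'-2g_{1e}g^{ec}g_{1c}'$, the system \eqref{ODE} reads
\[
\mu^2\tau'-\mu\mu'\tau=\ip{\zeta}{\tau}\tau'-\ip{\zeta}{\tau'}\tau\,.
\]
In terms of the function $\kappa=\tau/\mu$, this is
\[
\mu\kappa'=\ip{\zeta}{\kappa}\kappa'-\ip{\zeta}{\kappa'}\kappa\,.
\]
Every constant $\kappa$ is a solution. Conversely, the right side is orthogonal to $\zeta$, so any solution has $\ip{\zeta}{\kappa'}=0$. What remains is $(\mu-\ip{\zeta}{\kappa})\kappa'=0$. The first factor is $A/\mu\neq0$, so $\kappa$ is constant. For $n=2$ we have $\mu^2=(g_{11}g_{22}-g_{12}^2)/g_{22}$ with $g_{22}$ constant, which gives \eqref{tau2}.

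\ref{two} Put $v=\dot\theta+\zeta\dot x$ and $u^a=g^{ab}u_b$. By \eqref{square},
\[
\frac{\partial L}{\partial\dot x}=\mu^2\dot x+\ip{\zeta}{v}\,,\qquad
\frac{\partial L}{\partial x}=\mu\mu'\dot x^2+\ip{\zeta'}{v}\dot x-V'\,,\qquad
\frac{\partial L}{\partial\dot\theta^a}=g_{ab}v^b\,,
\]
so the equations \eqref{EL} are
\begin{equation}\label{plant}
\mu\frac{d}{dt}(\mu\dot x)+\ip{\zeta}{\dot v}+V'=0\,,\qquad \dot v=u\,.
\end{equation}
Since $\mu>0$, we may use as coordinates
\[
r=\int\mu\,dx\,,\qquad y=\theta+\int(\zeta+\tau)\,dx\,.
\]
Then $\tau\dot x=\kappa\dot r$ and $\dot y=v+\kappa\dot r$, and the control \eqref{control} is $u=-\kappa\ddot r$. Substituting in \eqref{plant} and using $\mu-\ip{\zeta}{\kappa}=A/\mu$, we find that the closed loop is
\begin{equation}\label{loop}
\ddot r=-\frac{\mu V'}{A}\,,\qquad \ddot y=0\,.
\end{equation}
In the same coordinates, \eqref{K}, \eqref{square} and SM1 give
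\[
\tilde L_{\tau,\sigma}=\tfrac12c\,\dot r^2+\tfrac12|\dot y|^2-\tilde V\,,\qquad
\frac{d\tilde V}{dr}=\frac{\tilde V'}{\mu}=c\,\frac{\mu V'}{A}\,.
\]
As $c\neq0$, this Lagrangian is regular and its Euler--Lagrange equations are \eqref{loop}.
\end{proof}

\begin{remark}
The closed loop does not involve $\sigma$. Thus every solution of \eqref{ODE} with $A\neq 0$ admits a controlled Lagrangian, as \cite[Theorem 3.1]{FB} asserts. The condition $c\neq0$ excludes at most one value of $\sigma$. It is the regularity of the Lagrangian, which in \cite{FB} is part of the formulation of the inverse problem.

The excluded value admits no potential $\tilde V(x,\theta)$ at all. Indeed, if $c=0$, the Euler--Lagrange equation for $r$ is $\partial\tilde V/\partial r=0$. A solution of \eqref{loop} passes through every point, so equivalence would force this to hold identically. But then $r(t)$ would be arbitrary, contrary to \eqref{loop}.
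\end{remark}

The ``if'' part of the next statement is \cite[Proposition 3.2]{FB}.

\begin{prop}\label{prop}
Under the assumptions of Theorem \ref{thm}, the control \eqref{control}, evaluated along the closed loop, is independent of velocities if and only if $\tau$ satisfies \eqref{ODE}. In that case $u_a=g_{ab}\tau^bV'/A$.
\end{prop}

\begin{proof}
If \eqref{ODE} holds, then $u=-\kappa\ddot r=\tau V'/A$ by \eqref{loop}. For an arbitrary $\tau=\mu\kappa(x)$ we have $u=-\kappa\ddot r-\mu\kappa'\dot x^2$. Eliminating $\ddot r$ by means of \eqref{plant}, which holds for any control, gives
\[
\mu u-\ip{\zeta}{u}\kappa=V'\kappa-\mu^2\dot x^2\kappa'\,.
\]
If $u$ is independent of velocities, then so is the left side, and hence $\kappa'=0$.
\end{proof}

\section{Examples}\label{examples}

Both systems below are treated in \cite[Section 4]{FB}. Here $n=2$, and $\theta^2=s$ is the position of the cart. The angle $x$ is measured from the upright position, and all primitives are taken to vanish at $x=0$.

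\subsection{Inverted pendulum on a cart}

Let
\[
L=\tfrac12\big(\alpha\dot x^2+2\beta\cos x\,\dot x\dot s+\gamma\dot s^2\big)+d\cos x\,,
\]
where $\alpha,\beta,\gamma>0$, $\alpha\gamma>\beta^2$ and $d<0$. Put $D=\alpha\gamma-\beta^2\cos^2x$ and $\tau=k\sqrt D$. Then
\[
\mu^2=\frac D\gamma\,,\qquad c=1+\sigma\gamma^2k^2\,,\qquad A=\frac{\sqrt D}{\gamma}\big(\sqrt D-\beta\gamma k\cos x\big)\,.
\]
Choose $\sigma>0$ and $k$ with $\beta\gamma k>\sqrt{\alpha\gamma-\beta^2}$, and let $I$ be an interval around $0$ on which $A<0$. Theorem \ref{thm} and Proposition \ref{prop} give the control and the potential found in \cite{FB}:
\[
u_2=\frac{\gamma^2kd\sin x}{\sqrt D-\beta\gamma k\cos x}\,,\qquad
\tilde V'=\frac{cd\sqrt D\,\sin x}{\sqrt D-\beta\gamma k\cos x}\,.
\]
Here $K_{\tau,\sigma}$ is positive definite, $\tilde V'(0)=0$ and $\tilde V''(0)>0$. The conserved energy $K_{\tau,\sigma}+\tilde V$ therefore shows that the origin is Lyapunov stable in the variables $(x,\dot x,\dot s)$.

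\subsection{Inverted pendulum on a cart on an incline}

On a slope of angle $\psi$, with $|\psi|<\pi/2$, the factor $\cos x$ in $K$ becomes $\cos(x-\psi)$, and $L$ gains a term linear in $s$. We cancel this term with a constant control. Theorem \ref{thm} then applies, with $\cos(x-\psi)$ in place of $\cos x$ in $D$ and $A$. Choose $\sigma>0$ and $k$ with
\[
\beta\gamma k\cos\psi>\sqrt{\alpha\gamma-\beta^2\cos^2\psi}\,.
\]
As before, $A<0$ on an interval $I$ around $0$, and $\tilde V$ has a strict local minimum at $0$.

To hold the cart near a given position $s_0$ we add potential shaping, in the manner of \cite{BCLM,FB}. Set
\[
z=y-c\int\frac{\mu^2\zeta}{A}\,dx\,,\qquad u=-\kappa\ddot r-(z-s_0)\,.
\]
With this control, \eqref{plant} becomes
\[
\ddot r=\frac{\mu}{A}\big(\ip{\zeta}{z-s_0}-V'\big)\,,\qquad \ddot y=-(z-s_0)\,.
\]
In particular, $u$ depends only on the configuration. Since $\partial z/\partial r=-c\mu\zeta/A$, these are the Euler--Lagrange equations of $\tilde L_{\tau,\sigma}-\frac12|z-s_0|^2$. Now $(x,z)$ are coordinates, and $z=s$ when $x=0$. So the energy has a strict local minimum at the rest state $x=0$, $s=s_0$, which is therefore Lyapunov stable.

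\section{Conclusions and future directions}

Under SM1 and SM2, with one degree of underactuation and $A\neq0$, the matching condition of \cite{FB} says that $\tau\,dx=\kappa\,dr$ with $\kappa$ constant. The coordinates $(r,y)$ then decouple both the closed loop and the controlled Lagrangian, and the theorem follows by comparing them.

The argument uses the one-dimensional shape space to produce the arc length $r$ and the primitives that define $y$ and $\tilde V$. With several unactuated variables, each of these steps requires an integrability condition. It would be useful to know which systems of practical interest satisfy them.

\end{document}
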